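# PRICING ON AN INVALID INSTRUMENT: POLICY IMPROVEMENT WITHOUT A SENSITIVITY RADIUS UNDER ADDITIVE DEMAND SHOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust pricing with an invalid instrumental variable (IV) guarantees a revenue gain only while the violation of exogeneity stays below a finite radius. We determine how far this guarantee extends when demand shocks are additive and the new price may depend on the instrument. For an interior baseline and a Hölder demand class of smoothness $s>1$, the radius can be removed. Whenever a valid instrument would certify a strict improvement, one possibly randomized policy improves on the baseline with no restriction on the violation. The same holds for differentiable sieves under a rank condition, where the gain is point identified although demand is not.

With bounded sales, a gain $\delta$ certified over the Hölder class at radius $\rho$ yields a radius-free gain of at least $\min\{\delta,c\rho^{\max(2,s/(s-1))}\}$. Examples show that this exponent is optimal and that the radius-free gain can be zero when $s\le1$. For bounded sales, Lipschitz demand, strongly concave revenue and convex classes of total dimension $d$, a sample max–min policy attains the best in-class guarantee $\Gamma_\Pi$ up to $O(\sqrt{\Gamma_\Pi d/n}+d/n)$. A lower bound matches this rate when $\Gamma_\Pi\ge d/n$. Under multiplicative shocks, no radius-free gain is possible.

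## 1 INTRODUCTION

### 1.1 BACKGROUND AND MOTIVATION

A seller who learns from transaction records faces endogeneity, because past prices responded to demand shocks that were never recorded. An instrument resolves this difficulty if it is mean independent of those shocks (Newey & Powell, 2003). In retail, that requirement is often doubtful.

Anonymous (2026), which we call the source paper, bounds the $L^2$ norm of the violation by a radius $\rho$ and maximizes the worst-case revenue gain over a baseline. Its Theorem 2 assigns a finite largest tolerable radius to each attainable target gain. Its safety guarantee applies when the true violation lies below that radius, which the seller generally cannot check.

We ask how far the radius can be extended. An instrument is invalid exactly when it predicts the demand shock. Revenue multiplies an additive shock by the price, so such a shock moves the optimal price. The seller therefore has an opportunity in either case. A valid instrument can reveal that the baseline is mispriced, and an invalid one supports profitable price discrimination. We show that a single policy can exploit both possibilities without knowing which one holds.

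### 1.2 CONTRIBUTIONS

We add two requirements to the setting of the source paper. First, the instrument is observed before pricing and may enter the policy. Second, confounding shifts the level of demand but not its slope. This is the usual structural IV model. It covers the motivating example and main simulation of the source paper, but that paper's formal setup does not impose it. We also take the baseline to lie in the interior of the price range.

Our results are as follows.

**(i) Policy Improvement without Exogeneity:** For Hölder classes with $s>1$, and for differentiable sieves satisfying a rank condition, a radius-free improvement exists unless the data are compatible with both a valid instrument and an optimal baseline (Theorem 1). For sieves the gain is point identified. For linear demand we give the optimal policy and its gain in closed form, provided its prices are feasible (Theorem 2).

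**(ii) Sharp Cost of Removing the Radius:** With bounded sales and smooth demand, we convert any finite-radius guarantee into a radius-free one. When demand has a Lipschitz slope and revenue is strongly concave, we determine the best guarantee at every radius, up to constants and for every data distribution (Theorem 3). Examples show that the conversion exponent and the threshold $s=1$ are sharp (Theorem 4).

**(iii) Regret Rates and Limits:** For finite-dimensional convex classes with bounded sales, Lipschitz demand and strongly concave revenue, we give a regret bound that involves no measure of ill-posedness. We also give a matching minimax lower bound in a segmented linear model (Theorem 5). Proposition 2 bounds the loss from small departures from additivity and shows that additivity cannot simply be dropped.

### 1.3 RELATED WORK

**Sensitivity Analysis and Robust Policy Learning.** Conley et al. (2012), Deaner (2019) and Masten & Poirier (2020) study conclusions that survive limited violations of identifying assumptions. Kallus & Zhou (2018) and the source paper apply this approach to policy improvement. Their guarantees depend on a sensitivity parameter. In pricing, Bertsimas & Kallus (2016) bound the loss of regression-based prices when confounding is bounded or has a known sign. Miao et al. (2023) relax the exclusion restriction but keep the instrument independent of the confounder. We restrict neither the size nor the sign of the violation.

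**Improvement without Identification.** The closest methodological work is Lin & Syrgkanis (2026). They consider an additive model with a valid but underidentifying instrument. They obtain a safe first-order improvement from the compatible response function with the smallest gradient norm, and note that the argument applies to any convex identified set. We also use a least favorable model, through the classical duality between being dominated and never being a best response (Pearce, 1984). The new fact is that, in pricing, the least favorable gain stays positive after the exogeneity restriction is deleted. Our gains are also global rather than first order.

**Policies with Additional Inputs.** Stensrud et al. (2024) use the natural value of treatment as a policy input, with valid instruments as one route to identification. The value of price discrimination when segment demands are known is a classical subject (see Bergemann et al., 2015). In our setting, the seller knows neither the slope of demand nor whether the segments differ.

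## 2 PRELIMINARIES

### 2.1 PRICING UNDER ADDITIVE DEMAND SHOCKS

We observe features $X$, an instrument $Z$, a price $P\in[\underline p,\bar p]\subset[0,\infty)$ and sales $Y=Y(P)$, with $\mathbb E Y^2<\infty$. The vector $W=(X,Z)$ is Euclidean, and $\|\cdot\|$ denotes the $L^2$ norm. Let
$$f_0(x,p)=\mathbb E\{Y(p)\mid X=x\},\qquad \epsilon=Y-f_0(X,P).$$
The baseline $\pi_0(X)$ takes values in $[\underline p+\eta,\bar p-\eta]$ for some $\eta>0$.

The demand class $\mathcal S$ is convex. Its members are measurable in $x$, continuous in $p$, and satisfy $\mathbb E\sup_pf(X,p)^2<\infty$. One example is the Hölder ball $\mathcal H^s(B)$ on a compact rectangle containing all feature–price pairs. Writing $s=r+\nu$ with $r$ an integer and $\nu\in(0,1]$, its norm is the largest supremum of the derivatives of order at most $r$, plus the largest $\nu$-Hölder seminorm of those of order $r$.

We say that *revenue is $\kappa$-concave* if $pf(x,p)+\kappa p^2/2$ is concave in $p$ for all $f\in\mathcal S$ and all $x$, where $\kappa>0$.

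**Assumption 1** (Additive shocks). We have $f_0\in\mathcal S$ and $\mathbb E\{Y(p)\mid W\}=f_0(X,p)+\mathbb E(\epsilon\mid W)$ for all $p$.

This holds when $Y(p)=f_0(X,p)+\epsilon$, however $\epsilon$ depends on $(Z,P)$. We maintain it everywhere except in Proposition 2.

### 2.2 THE INSTRUMENT AS A PRICING FEATURE

A *feature policy* sets the price from $X$, as in the source paper. An *instrument policy* sets it from $W$. Both may use independent randomization, and we denote the two sets by $\Pi_X\subset\Pi_W$. The symbol $\pi$ also denotes the resulting price. Deploying a policy leaves the joint law of $W$ and the potential sales unchanged.

**Example 1** (Motivating example). Half of the customers receive a coupon. Without it, the mean price paid is $13$ and mean sales are $1$. With it, they are $9$ and $13$. The baseline price is $10$, and demand is linear with unknown slope $-b$. The two groups then have demands
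$$1-b(p-13)\qquad\text{and}\qquad 13-b(p-9).$$
The coupon is a valid instrument only if $b=3$. If $b=7/9$, the baseline is the best uniform price, so no uniform price guarantees a gain.

Now charge $7$ in the first group and $11$ in the second. Revenue changes by $12b-3$ and $13-12b$, respectively. The average gain is $5$ for every $b$.

## 3 METHODOLOGY

### 3.1 RADIUS-FREE AMBIGUITY SET

For $f\in\mathcal S$, let $g_f(W)=\mathbb E\{Y-f(X,P)\mid W\}$ be the implied violation of exogeneity. For $\rho\in[0,\infty]$, define
$$\mathcal F_\rho=\{f\in\mathcal S:\ \mathbb E(g_f\mid X)=0,\ \|g_f\|\le\rho\}.$$
Let $R_f(w,p)=p\{f(x,p)+g_f(w)\}$, and define the improvement
$$
\begin{aligned}
I_f(\pi)&=\mathbb E\{R_f(W,\pi)-R_f(W,\pi_0)\}\\
&=\mathbb E\big[\pi f(X,\pi)-\pi_0f(X,\pi_0)+(\pi-\pi_0)\{Y-f(X,P)\}\big].
\end{aligned}\tag{1}
$$
Adding a function of $x$ to $f$ does not change $I_f$. The two guarantees that we compare are
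$$M(\rho)=\max_{\pi\in\Pi_X}\inf_{f\in\mathcal F_\rho}I_f(\pi),\qquad \Gamma(\rho)=\max_{\pi\in\Pi_W}\inf_{f\in\mathcal F_\rho}I_f(\pi),\tag{2}$$
with $\inf\emptyset=+\infty$. We call $\Gamma=\Gamma(\infty)$ the *radius-free gain*.

For $\pi\in\Pi_X$ and $f\in\mathcal F_\infty$, the last term in (1) has mean zero, so $I_f$ is the criterion of the source paper. That paper omits the centering condition and restricts the feature policies. Hence $M(\rho)$ is at least its max–min value over the same class $\mathcal S$.

Finally, define the gains that each kind of policy could achieve if $f$ were known:
$$G(f)=\mathbb E\Big\{\max_p pf(X,p)-\pi_0f(X,\pi_0)\Big\},\qquad \Psi(f)=\mathbb E\Big\{\max_pR_f(W,p)-R_f(W,\pi_0)\Big\}.$$

**Proposition 1.** *(i) We have $f_0\in\mathcal F_\infty$, and the true improvement of any $\pi\in\Pi_W$ is $I_{f_0}(\pi)$. Every $f\in\mathcal F_\infty$ is the demand function of a model that satisfies Assumption 1 and generates the observed law.*

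*(ii) The maxima in (2) are attained, and*
$$M(\rho)=\inf_{f\in\mathcal F_\rho}G(f),\qquad \Gamma(\rho)=\inf_{f\in\mathcal F_\rho}\Psi(f).$$

When revenue is concave, Jensen's inequality shows that the maximizing policies can be taken deterministic.

### 3.2 POLICY IMPROVEMENT WITHOUT EXOGENEITY

**Theorem 1** (Exogeneity is not needed for improvement). *Suppose that one of the following holds.*

*(a) $\mathcal S=\mathcal H^s(B)$ with $s>1$.*

*(b) $\mathcal S=\{a(x)+\phi(x,p)^\top\beta:\ a\in L^2(P_X),\ \beta\in\mathbb R^K\}$, where $\phi$ is bounded and differentiable in $p$, and $\mathbb E\,\mathrm{Cov}[\mathbb E\{\phi(X,P)\mid W\}\mid X]$ is positive definite.*

*Then*
$$\Gamma>0\quad\Longleftrightarrow\quad M(0)>0.$$
*In case (b), every policy $\pi^\dagger$ attaining $\Gamma$ satisfies*
$$I_f(\pi^\dagger)=\mathbb E\{(\pi^\dagger-\pi_0)Y\}=\Gamma\qquad\text{for all }f\in\mathcal S.\tag{3}$$

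The condition $M(0)>0$ says that the data either refute exogeneity or certify a gain under it. Since $M$ is nonincreasing, a positive guarantee at any one radius implies a positive guarantee at infinite radius.

In case (b), the data place no restriction on $\beta$. Nevertheless, the causal gain of $\pi^\dagger$ is identified. It equals the gain one would compute by holding sales fixed, because the demand responses cancel across values of $W$.

For linear demand the policy is explicit. Define
$$m=\mathbb E(Y\mid W),\qquad \mu=\mathbb E(P\mid W),\qquad v=2\pi_0-\mu,\qquad \|u\|_X^2=\mathbb E(u^2\mid X).$$

**Theorem 2** (Closed-form radius-free policy). *Let $\mathcal S=\{a(x)-b(x)p:\ a,b\in L^2(P_X),\ b\ge0\}$. Suppose that $\mathbb E(m\mid X)>0$ and that $\mathbb E(v\mid X)$ is bounded below by a positive constant. Then $M(\infty)=0$. If*
$$\pi^\dagger=\frac12\Big(\mu+\frac{\|v\|_X}{\|m\|_X}\,m\Big)\tag{4}$$
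*takes values in $[\underline p,\bar p]$, then for every $f\in\mathcal S$,*
$$I_f(\pi^\dagger)=\Gamma=\tfrac12\,\mathbb E\big(\|m\|_X\|v\|_X-mv\big).\tag{5}$$

Thus feature policies guarantee nothing, while the best instrument policy guarantees half of a conditional Cauchy–Schwarz deficit. In Example 1, $m=(1,13)$ and $v=(7,11)$, so the policy given there is optimal.

### 3.3 POLICY ESTIMATION

The second line of (1) is an unconditional expectation. It can therefore be estimated without a first-stage regression. Let $\mathcal K$ be a class of demand functions, each specified up to an intercept $a(x)$.

**Algorithm 1** Radius-free policy estimation

**Require:** $n$ i.i.d. observations, a demand class $\mathcal K$ and a class $\Pi$ of deterministic instrument policies.

1. For $h\in\mathcal K$ and $\pi\in\Pi$, set $\ell_{h,\pi}=\pi h(X,\pi)-\pi_0h(X,\pi_0)+(\pi-\pi_0)\{Y-h(X,P)\}$.
2. Set $\widehat U(\pi)=\inf_{h\in\mathcal K}\mathbb E_n\ell_{h,\pi}$, where $\mathbb E_n$ is the sample average.
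3. **Return** a measurable maximizer $\widehat\pi$ of $\widehat U$ over $\Pi$.

## 4 THEORETICAL RESULTS

We first quantify the cost of removing the radius. Constants $c,C>0$ depend only on the price interval and on whichever of $B,s,\sigma,\eta,\kappa$ are in force.

**Assumption 2.** We have $|Y|\le B$. For some $\sigma\in(1,2]$, every $f\in\mathcal S$ satisfies
$$|\partial_pf|\le B,\qquad |\partial_pf(x,p)-\partial_pf(x,p')|\le B|p-p'|^{\sigma-1}.$$

For $s>1$, the ball $\mathcal H^s(B)$ satisfies the derivative bounds with $\sigma=\min(s,2)$.

**Theorem 3** (Trade-off between improvement and robustness). *Suppose that Assumption 2 holds.*

*(i) For every $\rho\ge0$,*
$$\Gamma\ge\min\{M(\rho),\ c\rho^{\sigma/(\sigma-1)}\}.$$

*(ii) Suppose also that $\sigma=2$ and that revenue is $\kappa$-concave. Let $\rho_\star=\sup\{\rho\ge0:M(\rho)\ge\rho^2\}$. Then $c\rho_\star^2\le\Gamma\le C\rho_\star^2$, and for every $\rho\in[0,\infty]$,*
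$$c\{M(\rho)+\rho_\star^2\}\le\Gamma(\rho)\le C\{M(\rho)+\rho_\star^2\}.$$

Part (ii) describes the whole improvement available from pricing on the instrument. Up to constants, it places a floor under the trade-off curve $M$ at the height where that curve crosses the parabola $\rho^2$. No instrument policy does better by more than a constant factor.

The next result shows that part (i) is sharp at every smoothness.

**Theorem 4** (Sharp exponent and threshold). *Let the price interval be $[1,3]$, let $\pi_0=2$, and let $\mathcal S=\mathcal H^s(B)$ with no features. For each $s,B>0$ there is $A>0$ with the following property. For every $\rho\in(0,A/12]$, some model with $|Y|\le B$ and a valid binary instrument has $M(\rho)\ge A$ and*
$$\Gamma\le C\rho^{\max\{2,\,s/(s-1)\}}\ \text{ if }s>1,\qquad\qquad \Gamma=0\ \text{ if }s\le1.$$

When $s\le1$, revenue can have a kink at the baseline. A small shock then leaves the optimal price unchanged.

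We now turn to estimation.

**Assumption 3.** (i) We have $|Y|\le B$ and $\mathcal S=\{a+h:a\in L^2(P_X),\ h\in\mathcal K\}$, where $\mathcal K$ is a convex subset of a $K$-dimensional space of bounded functions.

(ii) Each $h\in\mathcal K$ is $B$-Lipschitz in $p$, and revenue is $\kappa$-concave.

(iii) The policy class $\Pi$ contains $\pi_0$ and is a compact convex subset of an $L$-dimensional space of bounded functions of $W$.

Let $U(\pi)=\inf_{f\in\mathcal F_\infty}I_f(\pi)$, $\Gamma_\Pi=\max_{\pi\in\Pi}U(\pi)$ and $d=K+L$. The true improvement of $\widehat\pi$ is at least $U(\widehat\pi)$. We have $\Gamma_\Pi=\Gamma$ when $\Pi$ contains a policy attaining $\Gamma$. For example, this holds when $W$ takes $L$ values and $\Pi$ consists of all deterministic policies.

**Theorem 5** (Regret rate). *(i) Under Assumption 3,*
$$\mathbb E\{\Gamma_\Pi-U(\widehat\pi)\}\le C\Big(\sqrt{\frac{\Gamma_\Pi\,d}{n}}+\frac dn\Big).$$

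*(ii) There are absolute constants $c,\gamma_0>0$ such that the following holds. For every $K$ there are classes satisfying Assumption 3 with $L=2K$, $B=2$ and $\kappa=1$ for which, for all $n$, all $\gamma\in(0,\gamma_0]$ and all estimators $\widetilde\pi$,*
$$\sup\,\mathbb E\{\Gamma_\Pi-U(\widetilde\pi)\}\ge c\min\Big\{\gamma,\sqrt{\frac{\gamma\, d}{n}}\Big\}.$$
*The supremum is over laws with $|Y|\le2$ and $\Gamma_\Pi=\gamma$.*

Part (i) matches the lower bound when $\gamma\ge d/n$, and keeping the baseline matches it otherwise.

For comparison, the statistical term in the source paper is at least of order $\tau_{K,L}^2\,d\sqrt{\log n/n}$, where $\tau_{K,L}$ measures ill-posedness. That bound concerns a different target and does not require concavity. Theorem 5 needs no condition on Gram matrices or instrument strength.

Our last result addresses Assumption 1.

**Proposition 2** (Role of additivity). *Drop Assumption 1, and let $D(w,p)=\mathbb E\{Y(p)\mid W=w\}$.*

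*(i) Suppose that revenue is $\kappa$-concave. Suppose also that, for some $f\in\mathcal F_\infty$, the map $p\mapsto pD(w,p)-R_f(w,p)$ is $\lambda(w)$-Lipschitz. Then a policy attaining $\Gamma$ has true improvement at least $\Gamma-\|\lambda\|\sqrt{2\Gamma/\kappa}$.*

*(ii) Every observed law with $Y\ge0$ is generated by a model with multiplicative shocks in which no policy improves on $\pi_0$.*

Thus only the non-additive part of the confounding needs a sensitivity bound, but that part does need one. The airline experiment of the source paper adds its shock to revenue rather than to demand, so it falls outside Assumption 1.

## 5 NUMERICAL ILLUSTRATION

We evaluate (5) analytically when the data are compatible with a valid instrument and linear demand. In that case $m=b(v+2\theta)$, where $\theta(X)$ is the unconstrained optimal price minus the baseline. A seller who correctly trusts the instrument can gain $\mathbb E(b\theta^2)$ if that price is feasible.

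Put $u=v+2\theta$. Then
$$\|u\|_X^2\|v\|_X^2-\{\mathbb E(uv\mid X)\}^2=4\theta^2\,\mathrm{Var}(\mu\mid X).$$
Factoring the left side and using (5) gives
$$\Gamma\ge\mathbb E\Big\{b\theta^2\,\frac{\mathrm{Var}(\mu\mid X)}{\|u\|_X\|v\|_X}\Big\}.\tag{6}$$

Consider the observed law in Section 5.1 of the source paper with $\rho_0=0$. There,
$$b=120,\qquad \theta=0.1+0.05\sum_jX_j\in[-0.15,0.35],\qquad v\in[0.2,1.6],\qquad \mathbb E(v\mid X)=0.9.$$
The Gaussian orthant formula gives $\mathrm{Var}(\mu\mid X)=1.96\arcsin(0.4)/(2\pi)\approx0.128$. Hence $\|v\|_X\le0.97$, $\|u\|_X\le1.64$ and $k=\|v\|_X/\|u\|_X\in[0.59,1.39]$.

The price change $\pi^\dagger-\pi_0=(k-1)v/2+k\theta$ is a sum of two terms with opposite signs. It is therefore at most $0.35$ in absolute value, so (4) is feasible.

Since $\mathbb E(b\theta^2)=1.70$, inequality (6) gives $\Gamma>0.13$. This is a modest share of the gain from correctly trusting the instrument. It holds for every slope function $b(x)\ge0$, whereas feature policies guarantee zero over that class.

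## A PROOFS

### A.1 PROOF OF PROPOSITION 1

*Proof.* (i) Taking expectations given $X$ in Assumption 1 yields $\mathbb E(\epsilon\mid X)=0$, so $f_0\in\mathcal F_\infty$. The same assumption says that expected revenue at price $p$, given $W$, is $R_{f_0}(W,p)$.

Conversely, for $f\in\mathcal F_\infty$, set $Y(p)=f(X,p)+Y-f(X,P)$. This model is additive, reproduces the data and has $\mathbb E\{Y(p)\mid X\}=f(X,p)$.

(ii) We may assume that $\mathcal F_\rho$ is nonempty. We use the following case of the minimax theorem of Fan (1953). Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be convex. If a real function on $\mathcal A\times\mathcal B$ is affine in each argument and continuous in the first, then $\max_{\mathcal A}\inf_{\mathcal B}=\inf_{\mathcal B}\max_{\mathcal A}$.

Identify $\Pi_W$ with the set of laws of $(W,\pi)$ whose first marginal is $P_W$. This set is convex, tight and weakly closed, so it is weakly compact.

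The function $R_f$ belongs to $L^1(P_W;C[\underline p,\bar p])$, where bounded continuous functions are dense. Since the first marginal is fixed, $I_f$ is a uniform limit of weakly continuous functionals and is therefore continuous.

The set $\mathcal F_\rho$ is convex, and $I_f(\pi)$ is affine in both $f$ and the law of $(W,\pi)$. Fan's theorem gives $\Gamma(\rho)=\inf_f\max_\pi I_f(\pi)$. Choosing the smallest maximizer of $R_f(w,\cdot)$, which is measurable, shows that $\max_\pi I_f(\pi)=\Psi(f)$.

For $\pi\in\Pi_X$, centering gives $I_f(\pi)=\mathbb E\{\pi f(X,\pi)-\pi_0f(X,\pi_0)\}$. The same argument then proves the formula for $M$. □

### A.2 PROOF OF THEOREM 1

*Proof.* On $\mathcal F_0$ we have $\Psi=G$. Hence $0\le\Gamma\le M(0)$, and it remains to show that $\Gamma=0$ implies $M(0)=0$.

**Step 1: The infimum of $\Psi$ over $\mathcal F_\infty$ is attained.** In case (a), $\mathcal F_\infty$ is compact in the supremum norm by the Arzelà–Ascoli theorem, and $\Psi$ is continuous in that norm.

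In case (b), each $\beta$ determines a member of $\mathcal F_\infty$ through $a(X)=\mathbb E\{Y-\phi(X,P)^\top\beta\mid X\}$. Put $\bar\phi=\mathbb E\{\phi(X,P)\mid W\}$. Then
$$\Psi(\beta)=\mathbb E\max_p\Big[(p-\pi_0)m+\beta^\top\big\{p\phi(X,p)-\pi_0\phi(X,\pi_0)-(p-\pi_0)\bar\phi\big\}\Big].$$
Let $\Psi_0$ be the same expression with $m$ replaced by zero. Both functions are continuous, and $|\Psi-\Psi_0|\le\bar p\,\mathbb E|Y|$. The function $\Psi_0$ is nonnegative and positively homogeneous.

Suppose that $\Psi_0(\beta)=0$. Then the interior point $\pi_0$ attains the maximum almost surely. The first-order condition gives
$$\beta^\top\bar\phi=\partial_p\{p\,\beta^\top\phi(X,p)\}\big|_{p=\pi_0}.$$
The right side depends only on $X$, so the rank condition forces $\beta=0$. Thus $\Psi_0$ has a positive minimum on the unit sphere. It follows that $\Psi$ is coercive and attains its infimum.

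**Step 2: A zero minimum forces exogeneity.** Suppose that $\Gamma=0$. By Proposition 1 and Step 1, some $f\in\mathcal F_\infty$ has $\Psi(f)=0$. Then $\pi_0$ maximizes $R_f(W,\cdot)$ almost surely, so
$$g_f(W)=-\partial_p\{pf(X,p)\}\big|_{p=\pi_0}.$$
The right side again depends only on $X$. Hence $g_f=\mathbb E(g_f\mid X)=0$. Therefore $f\in\mathcal F_0$ and $M(0)\le G(f)=\Psi(f)=0$.

**Step 3: Point identification.** In case (b), $I_f(\pi^\dagger)$ is affine in $\beta\in\mathbb R^K$ and bounded below by $\Gamma$. It is therefore constant, and the constant is its infimum $\Gamma$. Evaluating at $\beta=0$ gives (3). □

### A.3 PROOF OF THEOREM 2

*Proof.* Write $\Delta=\pi-\pi_0$. For $f=a-bp$, equation (1) becomes
$$I_f(\pi)=\mathbb E\{\Delta m-b(X)\,\Delta(v+\Delta)\}.\tag{7}$$
Every nonnegative $b\in L^2(P_X)$ occurs in $\mathcal F_\infty$, with $a=\mathbb E(Y+bP\mid X)$.

Take $b=\mathbb E(m\mid X)/\mathbb E(v\mid X)$. For every feature policy, (7) equals $-\mathbb E(b\Delta^2)\le0$. Thus $M(\infty)=0$.

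Next let $b^\dagger=\|m\|_X/\|v\|_X$, which is positive and square integrable. Policy (4) has $\Delta^\dagger=(m/b^\dagger-v)/2$, so
$$\mathbb E\{\Delta^\dagger(v+\Delta^\dagger)\mid X\}=\tfrac14\big\{\|m\|_X^2/(b^\dagger)^2-\|v\|_X^2\big\}=0.$$
Hence $I_f(\pi^\dagger)=\mathbb E(\Delta^\dagger m)$ for every $f$, and this equals the right side of (5). At $b=b^\dagger$, the value $\Delta^\dagger$ maximizes the integrand of (7) pointwise. No policy can therefore guarantee more. □

### A.4 PROOF OF THEOREM 3

*Proof.* **Step 1: A large violation permits a large gain.** Fix $f\in\mathcal F_\infty$, and let
$$u_f=\partial_pR_f(W,\pi_0)=g_f+f(X,\pi_0)+\pi_0\,\partial_pf(X,\pi_0).$$
Assumption 2 gives $|u_f|\le B(1+2\bar p)$. Since $u_f-g_f$ depends only on $X$ and $g_f$ is centered, $\|u_f\|\ge\|g_f\|$.

Taylor's theorem gives a constant $C_1$ such that, for $|t|\le\eta$,
$$R_f(W,\pi_0+t)-R_f(W,\pi_0)\ge u_ft-C_1|t|^\sigma.$$
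Enlarge $C_1$ so that $B(1+2\bar p)\le2C_1\eta^{\sigma-1}$. Then $t=\operatorname{sgn}(u_f)\{|u_f|/(2C_1)\}^{1/(\sigma-1)}$ is admissible, and the right side equals $|u_f||t|/2$. With $q=\sigma/(\sigma-1)\ge2$, Jensen's inequality yields
$$\Psi(f)\ge c\,\mathbb E|u_f|^q\ge c\|g_f\|^q.$$

If $\|g_f\|>\rho$, this is at least $c\rho^q$. Otherwise $f\in\mathcal F_\rho$, and $\Psi(f)\ge G(f)\ge M(\rho)$ because $\Pi_X\subset\Pi_W$. Taking the infimum over $f$ proves (i).

**Step 2: The converse.** Let $p_f(x)$ maximize $pf(x,p)$ over the price interval. By $\kappa$-concavity,
$$R_f(W,p)\le p_ff(X,p_f)+p_fg_f+(p-p_f)g_f-\tfrac\kappa2(p-p_f)^2.$$
The last two terms sum to at most $g_f^2/(2\kappa)$, and $\mathbb E(p_fg_f)=\mathbb E(\pi_0g_f)=0$. Thus $\Psi(f)\le G(f)+\|g_f\|^2/(2\kappa)$. For all finite $r\le\rho$, it follows that
$$\Gamma(\rho)\le\Gamma(r)\le M(r)+r^2/(2\kappa).\tag{8}$$

**Step 3: Conclusion.** The function $M$ is nonincreasing and is finite for $\rho\ge\|g_{f_0}\|$. Hence $\rho_\star$ is finite, $M(r)\ge r^2$ for $r<\rho_\star$, and $M(r)<r^2$ for $r>\rho_\star$.

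Applying (i) as $r\uparrow\rho_\star$ gives $\Gamma\ge c\rho_\star^2$, which is trivial if $\rho_\star=0$. Since $\Gamma(\rho)\ge\max\{M(\rho),\Gamma\}$, both lower bounds follow.

For $\rho\le\rho_\star$, use (8) with $r=\rho$. For $\rho>\rho_\star$, including $\rho=\infty$, let $r\downarrow\rho_\star$ in (8) to obtain $\Gamma(\rho)\le\{1+1/(2\kappa)\}\rho_\star^2$. □

### A.5 PROOF OF THEOREM 4

*Proof.* Let $\sigma=\min\{\max(s,1),2\}$, and define
$$f_1(p)=\frac{A(19-2p)}6,\qquad f_2(p)=\frac{A(6-|p-2|^\sigma)}p.$$
Both lie in $\mathcal H^s(B)$ when $A$ is sufficiently small.

Put $\chi=6\rho/A\le1/2$. Let $Z$ be uniform on $\{-1,1\}$, let $P\in\{2,3\}$ with $\Pr(P=3\mid Z)=1/2+\chi Z$, and let $Y(p)=f_1(p)$. The instrument is valid.

For any $f$, write $e_j=f_1(j)-f(j)$. Then
$$g_f=\tfrac12(e_2+e_3)+\chi Z(e_3-e_2).$$
If $\|g_f\|\le\rho$, we obtain
$$|3e_3-2e_2|=\big|\tfrac12(e_2+e_3)+\tfrac52(e_3-e_2)\big|\le\rho+\frac{5\rho}{2\chi}\le\frac{3\rho}{\chi}=\frac A2.$$
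Since $3f_1(3)-2f_1(2)=3A/2$, the price $3$ gains at least $A$ under every such $f$. Thus $M(\rho)\ge A$.

For $f=f_2$ we have $e_2=-A/2$ and $e_3=A/2$. Hence $g_{f_2}=6\rho Z$ and $f_2\in\mathcal F_\infty$. By Proposition 1,
$$\Gamma\le\Psi(f_2)=\max_{0\le t\le1}\,(6\rho t-At^\sigma).$$
If $\sigma=1$, this is zero because $6\rho\le A$. If $\sigma>1$, the expression is positive only when $t<(6\rho/A)^{1/(\sigma-1)}$. The maximum is therefore at most $C\rho^{\sigma/(\sigma-1)}$. □

### A.6 PROOF OF THEOREM 5

Write $\Delta=\pi-\pi_0$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm, and let $[h]$ be the Lipschitz seminorm of $h$ in $p$, taken uniformly over $x$. The identity
$$\ell_{h,\pi}=\Delta Y+\pi_0\{h(X,\pi)-h(X,\pi_0)\}+\Delta\{h(X,\pi)-h(X,P)\}$$
gives
$$\ell_{h,\pi_0}=0,\qquad |\ell_{h,\pi}-\ell_{h',\pi'}|\le C\big(|\pi-\pi'|+|\Delta|\,[h-h']\big).\tag{9}$$
We first prove a lemma using the offset technique of Liang et al. (2015).

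**Lemma 1.** *Consider any family indexed by $\mathcal K\times\Pi$ that satisfies (9). For $t>0$, let*
$$\xi(t)=\sup_{h,\pi}\big\{|(\mathbb E_n-\mathbb E)\ell_{h,\pi}|-t(\|\Delta\|^2+\|\Delta\|_n^2)\big\}.$$
*Then $\mathbb E\xi(t)\le Cd/(tn)$.*

*Proof.* Introduce an independent second sample and apply Jensen's inequality. The resulting penalty is unchanged when observations are swapped between the samples. Symmetrization with independent signs $\omega_i$ therefore gives
$$\mathbb E\xi(t)\le2\,\mathbb E\sup_{h,\pi}\big\{|\mathbb E_n(\omega\ell_{h,\pi})|-t\|\Delta\|_n^2\big\}.\tag{10}$$

Condition on the sample. Let $S(r)$ be the supremum of $|\mathbb E_n(\omega\ell_{h,\pi})|$ over $h\in\mathcal K$ and $\|\Delta\|_n\le r$. By (9), the corresponding functions include zero and have $\|\cdot\|_n$-diameter at most $Cr$. Volume bounds in dimensions $K$ and $L$ show that their covering number at scale $ur$ is at most $(1+C/u)^d$.

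For a process with sub-Gaussian increments, Dudley's inequality bounds the sub-Gaussian norm of the largest increment by a constant times the entropy integral $\int\sqrt{\log N(u)}\,du$ plus the diameter (Vershynin, 2018, Theorem 8.1.6). Applying it with the metric $n^{-1/2}\|\cdot\|_n$ gives
$$\mathbb E S(r)^4\le Cr^4(d/n)^2.$$

Set $r_0=t^{-1}\sqrt{d/n}$. The supremum in (10) is at most
$$S(r_0)+\sum_{j\ge0}\{S(2^{j+1}r_0)-t4^jr_0^2\}_+.$$
The first term has expectation at most $Cd/(tn)$. Since $(S-y)_+\le S^4/y^3$, the $j$th summand has expectation at most $C4^{-j}d/(tn)$. □

*Proof of Theorem 5(i).* The family $\Delta^2$ also satisfies (9). Applying Lemma 1 to it with $t=1/2$ gives $\|\Delta\|_n^2\le3\|\Delta\|^2+2\xi'$ for all $\pi\in\Pi$, where $\mathbb E\xi'\le Cd/n$.

Intercepts do not affect (1), so $U(\pi)=\inf_{h\in\mathcal K}\mathbb E\ell_{h,\pi}$. For each $t\le1$, we therefore have
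$$|\widehat U(\pi)-U(\pi)|\le4t\|\Delta\|^2+\zeta\qquad\text{for all }\pi\in\Pi,$$
where $\zeta=\xi(t)+2t\xi'$ and $\mathbb E\zeta\le Cd/(tn)$.

Let $\pi^*$ maximize $U$ over $\Pi$, and put $\mathcal R=\Gamma_\Pi-U(\widehat\pi)$. The function $U(\pi)+\kappa\|\pi\|^2/2$ is an infimum of concave functions and so is concave. Hence
$$\tfrac\kappa2\|\pi-\pi^*\|^2\le\Gamma_\Pi-U(\pi)\qquad\text{for all }\pi\in\Pi.\tag{11}$$
Since $U(\pi_0)=0$, this gives $\|\pi^*-\pi_0\|^2\le2\Gamma_\Pi/\kappa$ and $\|\widehat\pi-\pi_0\|^2\le4(\mathcal R+\Gamma_\Pi)/\kappa$. Using $\widehat U(\widehat\pi)\ge\widehat U(\pi^*)$, we obtain
$$\mathcal R\le\frac{16t}\kappa\mathcal R+\frac{24t}\kappa\Gamma_\Pi+2\zeta.$$
For $t\le t_0=\min(1,\kappa/32)$, it follows that $\mathbb E\mathcal R\le C\{t\Gamma_\Pi+d/(tn)\}$. Take $t=\min\{t_0,\sqrt{d/(n\Gamma_\Pi)}\}$, with $t=t_0$ if $\Gamma_\Pi=0$. □

*Proof of Theorem 5(ii).* **Step 1: Construction.** Let $X$ and $Z$ be independent and uniform on $\{1,\dots,K\}$ and $\{-1,1\}$. Take prices in $[1/2,3/2]$ and $\pi_0=1$. Let $\Pi$ consist of all deterministic policies, and let
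$$\mathcal K=\{-b(x)p:\ 1/2\le b(x)\le3/2\}.$$

Define $e_t(z)=\cos t+z\sin t$. In $L^2(P_Z)$, we have $\langle e_t,e_{t'}\rangle=\cos(t-t')$. Put $\gamma_0=\sin^2(1/40)$ and $\alpha=2\arcsin\sqrt\gamma\le1/20$.

For $0<\varphi\le\alpha$ and $\omega\in\{-1,1\}^K$, let $t_x=1/5+\omega_x\varphi$. Given $W$, draw $P\in\{1/2,3/2\}$ and $Y\in\{0,2\}$ independently, with
$$\mathbb E(P\mid W)=2-e_{t_X}(Z),\qquad \mathbb E(Y\mid W)=e_{t_X+\alpha}(Z).$$
All the Bernoulli probabilities lie in $[0.1,0.9]$. By Proposition 1(i), these laws arise from models satisfying Assumption 1.

**Step 2: Regret in one segment.** In segment $x$, the vectors $v=e_{t_x}$ and $m=e_{t_x+\alpha}$ have unit norm. Write $v_\pm$ and $\Delta_\pm=(m-v)/2$ according to the sign of $\omega_x$. Then $\|\Delta_\pm\|^2=\gamma$.

By (7), the worst-case gain of a price change $\Delta$ in this segment is $\gamma-r_\pm(\Delta)$, where
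$$r_\pm(\Delta)=\|\Delta-\Delta_\pm\|^2+\tfrac12\big|\langle\Delta,v_\pm\rangle+\|\Delta\|^2\big|.$$
The formula also covers randomized prices if the norms average over the randomization. The change $\Delta_\pm$ is feasible and has $r_\pm(\Delta_\pm)=0$. Hence $\Gamma_\Pi=\gamma$, and the total regret is the average of the segment regrets.

Let $e^\perp=e_{1/5+\pi/2}$, where $\pi/2$ denotes the right angle, and let $y=\langle\Delta,e^\perp\rangle$. We have
$$v_+-v_-=2\sin\varphi\;e^\perp,\qquad \langle\Delta_+,e^\perp\rangle=\tfrac12\{\sin(\alpha+\varphi)-\sin\varphi\}\ge\alpha/3.$$
Therefore
$$r_+(\Delta)+r_-(\Delta)\ge|y|\sin\varphi+\big(y-\langle\Delta_+,e^\perp\rangle\big)^2\ge\alpha\varphi/36.\tag{12}$$
The last inequality uses the first term when $|y|\ge\alpha/6$, and the second term otherwise.

**Step 3: Assouad's argument.** If two sign vectors differ in one coordinate, their $n$-sample laws have Kullback–Leibler divergence at most $Cn\varphi^2/K$. Choose $\varphi=\min\{\alpha,c\sqrt{K/n}\}$ with $c$ small. By Pinsker's inequality, their total variation distance is at most $1/2$.

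By (12), their expected regrets in that segment sum to at least $\alpha\varphi/72$. Averaging over sign vectors and segments gives expected regret at least $\alpha\varphi/144$. The result follows from $\alpha\ge2\sqrt\gamma$ and $d=3K$. □

### A.7 PROOF OF PROPOSITION 2

*Proof.* (i) The true improvement of $\pi$ differs from $I_f(\pi)$ by at most
$$\mathbb E\{\lambda(W)|\pi-\pi_0|\}\le\|\lambda\|\,\|\pi-\pi_0\|.$$
Represent policies as functions of $W$ and one independent uniform variable. The argument for (11) applies to this convex set. Hence a maximizer $\pi^\dagger$ satisfies $\|\pi^\dagger-\pi_0\|^2\le2\Gamma/\kappa$. Since $I_f(\pi^\dagger)\ge\Gamma$, the claim follows.

(ii) Set
$$Y(p)=Ye^{P/\pi_0(X)}\cdot e^{-p/\pi_0(X)}.$$
This is exponential demand with a multiplicative shock, and $Y(P)=Y$. For every realization, $pY(p)$ is maximized at $p=\pi_0(X)$. □
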